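# Exponential Lower Bounds for Generic Multilinear Sets with Exponentially Many Vertices and for All Good Binary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large an exact formulation must be for the convex hull of $M_n=\{x\in\mathbb R^{n+1}: x_{n+1}=\prod_{i=1}^n x_i,\ \ell\le x\le u\}$, with positive bounds. Fix $\alpha>0$, and draw the numbers $\ln(u_i/\ell_i)$, $i\le n$, independently from bounded densities on $(0,1]$. We prove that, except with exponentially small probability, *every* subset of the graph of the product that contains at least $2^{\alpha n}$ of its $2^n$ vertices has a convex hull whose linear and semidefinite extended formulations have size $2^{\Omega(n)}$. The subset may be chosen after the box, and may be defined by bounds on the product or by any other constraints.

The proof rests on a general theorem about 0/1 polytopes. If a binary code $X$ of length $n$ has relative distance at least $\gamma$ and at least $n^C$ words, then every semidefinite formulation of $\operatorname{conv}(X)$ has size at least $|X|^c$, where $c,C>0$ depend only on $\gamma$. Thus every asymptotically good binary code, linear or not, needs exponential size.

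*Keywords:* Mixed integer nonlinear programming, convex hulls, multilinear functions, extended formulations, error-correcting codes

## 1 Motivation

Let $0<\ell_i<u_i$ for $i=1,\dots,n+1$, and define

$$M_n=\Big\{x\in\mathbb R^{n+1}: x_{n+1}=\prod_{i=1}^n x_i,\ \ \ell_i\le x_i\le u_i,\ i=1,\dots,n+1\Big\}.$$

We write $M_n^*$ for the same set without the bounds on $x_{n+1}$. We call the $2^n$ points of $M_n^*$ above the corners of the box its *vertices*. Their convex hull is $\operatorname{conv}(M_n^*)$ [16].

Global solvers replace such sets by convex relaxations, of which the convex hull is the strongest. To measure its cost, let $\operatorname{sxc}(K)$ be the least $r$ such that $K$ is an affine image of an affine slice of the cone of positive semidefinite (PSD) matrices of order $r$, or $\infty$ if there is none. A lower bound on $\operatorname{sxc}$ also applies to linear and second-order cone formulations.

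For $n=2$ the picture is complete. The McCormick inequalities [13] describe $\operatorname{conv}(M_2^*)$. Belotti, Miller and Namazifar [2] described $\operatorname{conv}(M_2)$ by adding lifted tangent inequalities, and a second-order cone form is given in [1]. For general $n$, the hull of $M_n^*$ is known for special boxes; see, for example, [11]. The authors of [2] conjectured that optimizing over $M_n^*$ is NP-complete, and suggested that in general nothing improves on enumerating the vertices.

Worst-case hardness would leave two hopes. Hard boxes might be rare, and the other constraints of a problem might leave a subset of $M_n^*$ with a simpler hull. We rule out both, without any complexity assumption, as long as exponentially many vertices remain feasible.

> **(A)** Fix $\alpha\in(0,1]$. Let the numbers $\ln(u_i/\ell_i)$, $i\le n$, be independent, with densities on $(0,1]$ bounded by $2^{\alpha n/4}$. For large $n$, with probability at least $1-2^{-\alpha n/8}$, every $S\subseteq M_n^*$ containing at least $2^{\alpha n}$ vertices has $\operatorname{sxc}(\operatorname{conv}S)\ge 2^{cn}$, where $c=c(\alpha)>0$.

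This is Theorem 3.2. For $M_n^*$ itself, and for every such set of vertices, enumeration is therefore optimal up to the constant in the exponent.

The reason is that vertices with almost equal products form an error-correcting code. A set $X\subseteq\{0,1\}^n$ has *relative distance at least* $\gamma$ if any two of its words differ in at least $\gamma n$ coordinates. We show that distance alone forces large formulations.

> **(B)** For each $\gamma\in(0,1]$ there are $c,C>0$ such that, for $n\ge2$, every $X\subseteq\{0,1\}^n$ with relative distance at least $\gamma$ and $|X|\ge n^C$ has $\operatorname{sxc}(\operatorname{conv}X)\ge|X|^c$.

This is Corollary 2.4. It also bears on decoding by linear programming [4]. Kashyap [9] showed that the standard relaxation cannot equal the codeword polytope for asymptotically good linear codes, that is, when rate and relative distance are bounded away from zero. By (B), no linear or semidefinite program of subexponential size can, whether or not the code is linear.

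Earlier exponential bounds are of two kinds. Counting shows that most 0/1 polytopes are hard [3,17], but says nothing about a prescribed one. Other bounds concern particular polytopes: see [5,7] for linear programs and [10,12,14,15] for semidefinite programs. The closest work is that of Pelleriti and Pokutta [15], who obtain $2^{\Omega(n)}$ for specially constructed stable set and knapsack polytopes. Their criterion requires strings that are $\Omega(n)$-wise uniform. A good code need not be even pairwise uniform, and arbitrary side constraints can destroy any such property.

Two ideas used in Section 2.1 appear in this recent work. Truncating a factor and evaluating it at a damped copy of a word is the test used in [15]. Building a Gram matrix one coordinate at a time, while controlling its Frobenius norm, is the scheme of [14]. To our knowledge, the use of near-orthogonality in place of independence, the reduction in Section 2.2, and both (A) and (B) are new.

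## 2 Convex hulls of codes

We use the standard factorization theorem [5,8] in the following form. If $\operatorname{sxc}(K)\le r$, the points $k_p$ lie in $K$, and the affine functions $g_y$ are nonnegative on $K$, then there are PSD matrices $A_p,B(y)$ of order $r+1$ with $g_y(k_p)=\operatorname{tr}(A_pB(y))$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. Expectations over finite sets are uniform unless stated otherwise. For $U\subseteq[n]$ we write $v^U=\prod_{i\in U}v_i$.

### 2.1 Nearly orthogonal words

Fix $\kappa\ge1$, and put $\lambda=2^{12}\kappa^2$ and $\varepsilon=1/(64\lambda^2\ln(2\lambda))$. Suppose that $n\ge2$, $h\in\mathbb R$, $m\in[0,1]^n$ and $Y\subseteq\{0,1\}^n$ satisfy

$$\varepsilon^{-1}\ln n\le h\le\varepsilon n,\qquad |Y|\ge e^h,\qquad |\langle p-m,p'-m\rangle|\le\varepsilon n\ \text{ for distinct }p,p'\in Y. \tag{1}$$

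Put $\rho=\kappa\sqrt{h/n}$, so that $\rho\le1/2$. Suppose also that PSD matrices of order $r$ satisfy, for all $p\in Y$ and $y\in\{-1,1\}^n$,

$$\operatorname{tr}(A_pB(y))=a_p+b(y)-\langle y,p-m\rangle,\quad\text{where}\quad a_p\le\rho\|p-m\|^2-1,\quad \mathbb E\,b(y)^2\le e^{-h}. \tag{2}$$

We will show that $r\ge e^{\varepsilon h}$. The plan is to discard the terms of high degree in $y$ and then substitute $y=v$, where

$$v=v(p)=\rho(p-m).$$

The right side of (2) becomes negative, while the left side stays almost nonnegative unless $r$ is large.

Extend $B$ and $b$ multilinearly to $\mathbb R^n$. Let $d=\lfloor h/(4\ln(2\lambda))\rfloor$, and note that

$$8\lambda^2\ln n\le 8\lambda^2\varepsilon h\le d\le h/2. \tag{3}$$

After restricting to the range of $\mathbb E_pA_p$ and applying a congruence, we may assume that $\mathbb E_pA_p=I$. Averaging (2) over $p$ then gives $\|B(y)\|\le\operatorname{tr}B(y)\le2n+|b(y)|$. Hence

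$$\mathbb E_p\operatorname{tr}A_p\le r,\qquad \mathbb E_y\|B(y)\|^2\le9n^2. \tag{4}$$

**A Gram matrix for $B$.** We first construct a PSD block matrix $G=(G_{UV})_{U,V\subseteq[n]}$ such that

$$B(v)=\sum_{U,V}(2v)^U(2v)^V G_{UV}\ \text{ for all }p\in\{0,1\}^n,\qquad \|G\|^2\le\mathbb E_y\|B(y)\|^2. \tag{5}$$

Consider one coordinate $i$ and two PSD matrices $F_+,F_-$ of any common order. Put $F_0=(F_++F_-)/2$ and $F_1=(F_+-F_-)/2$, so that $\pm F_1\preceq F_0$. The coordinate $v_i$ takes the two values $\nu_0=-\rho m_i$ and $\nu_1=\rho(1-m_i)$. Define

$$P_j=(F_0+\nu_jF_1)^{1/2},\qquad P=(1-m_i)P_0+m_iP_1,\qquad D=(P_1-P_0)/\rho .$$

Then $P+\nu_jD=P_j$ for $j=0,1$. So the PSD matrix $F'=(P,\ D/2)^{\mathsf T}(P,\ D/2)$ satisfies

$$(I,\ 2\nu_jI)\,F'\,(I,\ 2\nu_jI)^{\mathsf T}=F_0+\nu_jF_1,\qquad \|F'\|^2=\operatorname{tr}P^4+\tfrac12\operatorname{tr}(P^2D^2)+\tfrac1{16}\operatorname{tr}D^4 .$$

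We bound these terms using $T=\operatorname{tr}((P_0^2+P_1^2)D^2)$.

- Since $F_1=P_1D+DP_0$, we have $\|F_1\|^2=T+2\operatorname{tr}(DP_1DP_0)\ge T$.
- We have $P^2\preceq(1-m_i)P_0^2+m_iP_1^2=F_0$, the difference being $m_i(1-m_i)\rho^2D^2$. Thus $\operatorname{tr}P^4\le\|F_0\|^2$ and $\operatorname{tr}(P^2D^2)\le T$.
- Since $P_0^2\succeq F_0/2$, we have $P_1^2=P_0^2+\rho F_1\preceq(1+\rho)^2P_0^2$. The square root is operator monotone, so $D\preceq P_0$. Symmetrically, $-D\preceq P_1$. If $e$ is a unit eigenvector of $D$, the square of its eigenvalue is therefore at most $e^{\mathsf T}(P_0^2+P_1^2)e$. Computing traces in an eigenbasis of $D$ gives $\operatorname{tr}D^4\le T$.

Together these give

$$\|F'\|^2\le\|F_0\|^2+\|F_1\|^2=\tfrac12\big(\|F_+\|^2+\|F_-\|^2\big).$$

Now start from $G^0=B$ and treat the coordinates in turn. For each fixed $y_{i+1},\dots,y_n$, apply the construction to $F_\pm=G^{i-1}(\pm1,y_{i+1},\dots,y_n)$, and call the result $G^i(y_{i+1},\dots,y_n)$. The mean squared norm never increases. Since $B$ is affine in each variable, induction gives

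$$B(v_1,\dots,v_i,y_{i+1},\dots,y_n)=\sum_{U,V\subseteq[i]}(2v)^U(2v)^V\,G^i_{UV}(y_{i+1},\dots,y_n).$$

Thus $G=G^n$ satisfies (5).

**Polynomials of low degree on $Y$.** Next we show that, for any scalars or matrices $N_U$,

$$\mathbb E_{p\in Y}\Big\|\sum_{|U|\le2d}(64v)^UN_U\Big\|^2\le e^d\sum_U\|N_U\|^2. \tag{6}$$

Let $\Gamma$ be the matrix with entries $(64v(p))^U$, for $p\in Y$ and $|U|\le2d$. The $(p,p')$ entry of $\Gamma\Gamma^{\mathsf T}$ is $\sum_{|U|\le2d}\xi^U$, where $\xi_i=2^{12}v_i(p)v_i(p')$.

If $p=p'$, then $\xi\ge0$ and $\sum_i\xi_i\le\lambda h$. The entry is at most

$$(2\lambda)^{2d}\prod_i\Big(1+\frac{\xi_i}{2\lambda}\Big)\le(2\lambda)^{2d}e^{h/2}\le e^h.$$

If $p\ne p'$, then (1) gives $|\sum_i\xi_i|\le\lambda\varepsilon h$ and $\sum_i\xi_i^2\le\lambda^2\varepsilon h$. For complex $\zeta$ with $|\zeta|=2$ we have $|1+\zeta\xi_i|^2\le\exp(2\xi_i\operatorname{Re}\zeta+4\xi_i^2)$. By (3),

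$$\Big|\prod_i(1+\zeta\xi_i)\Big|\le e^{4\lambda^2\varepsilon h}\le e^{d/2}.$$

By Cauchy's estimate, the coefficient of $\zeta^j$ in this product has absolute value at most $2^{-j}e^{d/2}$. The entry therefore has absolute value at most $2e^{d/2}$.

Every absolute row sum of $\Gamma\Gamma^{\mathsf T}$, and hence its largest eigenvalue, is at most $|Y|(1+2e^{d/2})\le|Y|e^d$. This proves (6) for scalars. For matrices, sum over the entries.

**Truncation.** Split (5) as $B(v)=L(p)+N(p)$, where $L$ collects the terms with $|U|,|V|\le d$. Then $L(p)\succeq0$, because it comes from a principal submatrix of $G$. The remainder has the form

$$N(p)=\sum_{U,V}(8v)^U(8v)^VG'_{UV},\qquad \|G'\|^2\le16^{-d}\|G\|^2 .$$

The monomials $v^U$ are a basis for the functions of $p\in\{0,1\}^n$. Products are reduced to this basis by the identity

$$v_i^2=\rho^2m_i(1-m_i)+\rho(1-2m_i)v_i.$$

In this basis $L$ has degree at most $2d$. Write $N(p)=\sum_U(64v)^UN_U$. The map $(G'_{UV})\mapsto(N_U)$ is the tensor product over $i$ of the matrices

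$$\begin{pmatrix}1&0&0&64\rho^2m_i(1-m_i)\\[2pt] 0&1/8&1/8&\rho(1-2m_i)\end{pmatrix}.$$

By Cauchy–Schwarz, applied to each row, such a matrix maps $g=(g_0,g_1,g_2,g_3)$ to a vector of squared norm at most

$$(1+512\rho^4)\big(g_0^2+\tfrac12g_3^2\big)+\tfrac12\big(g_1^2+g_2^2+g_3^2\big)\le(1+512\rho^4)\|g\|^2 .$$

Since $512\rho^4n\le\lambda^2\varepsilon h\le d/8$, we obtain $\sum_U\|N_U\|^2\le9n^2e^{d/8}16^{-d}$.

Let $\bar B,\bar N,\bar b$ be the parts of degree at most $2d$. Then $\bar B(v)=L(p)+\bar N(p)$. From (6), and Parseval's identity for $b$,

$$\mathbb E_p\|\bar N(p)\|^2\le9n^2e^{-d},\qquad \mathbb E_p\,\bar b(v)^2\le e^{d-h}\le1/16 .$$

By Markov's inequality and (4), some $p\in Y$ satisfies all three of

$$\operatorname{tr}A_p\le4r,\qquad\|\bar N(p)\|\le6ne^{-d/2},\qquad|\bar b(v)|\le1/2 .$$

For this $p$, truncate both sides of (2) as polynomials in $y$ and substitute $y=v(p)$. This gives

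$$-24rn\,e^{-d/2}\le\operatorname{tr}(A_p\bar B(v))=a_p+\bar b(v)-\rho\|p-m\|^2\le-\tfrac12 .$$

So $r\ge e^{d/2}/(48n)$, which is at least $e^{\varepsilon h}$ by (3). We have proved the following.

**Proposition 2.1** *Let $\kappa\ge1$, with $\varepsilon$ and $\rho$ as above. If (1) holds and PSD matrices of order $r$ satisfy (2), then $r\ge e^{\varepsilon h}$.*

### 2.2 Arbitrary codes

It is not enough to find nearly orthogonal words in a code, because the inequalities behind (2) must be valid at all the other words too. We will remove the troublesome words by passing to faces of the cube, that is, by fixing coordinates.

Let $\mathcal A,\mathcal B$ be sets of 0/1 points in a face, with $q=|\mathcal B|/(|\mathcal A|+1)\ge1$. Two independent samples from a set of at least two 0/1 points differ with probability at least $1/2$. Some coordinate therefore splits such a set into two parts, each containing at least a fraction $1/(4n)$ of it. Keep splitting, in this way, every face that contains more than $q$ points of $\mathcal B$. Each final face contains between $q/(4n)$ and $q$ points of $\mathcal B$. There are thus at least $|\mathcal A|+1$ final faces, and one of them misses $\mathcal A$.

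**Lemma 2.2** *In this situation, some subface contains no point of $\mathcal A$ and at least $q/(4n)$ points of $\mathcal B$.*

Now fix $\gamma\in(0,1]$, let $n\ge2$, and let $X\subseteq\{0,1\}^n$ have relative distance at least $\gamma$. With Section 3 in mind, we allow one extra coordinate. Let $S\subseteq[0,1]^n\times[0,\infty)$ satisfy:

- **(a)** if $(z,\tau)\in S$ and $\tau<n^4$, then $\|z-p\|_\infty\le n^{-4}$ for some $p\in X$;
- **(b)** for at least $|X|^\gamma$ words $p\in X$, there is a $\tau\le1$ with $(p,\tau)\in S$.

Put $H=\ln|X|$ and assume $H\ge C\ln n$. All constants below depend only on $\gamma$, and $C$ is chosen last. In particular $n\ge H$ is large, and fixed powers of $n$ are negligible against the powers of $|X|$ that occur.

Take $\kappa=28/\gamma$ and the corresponding $\varepsilon$ from Section 2.1. Repeating each of the first $n$ coordinates $\lceil1/\varepsilon\rceil$ times is a linear map that preserves relative distance. So we may assume $H\le\varepsilon n$, provided we replace $n^{\pm4}$ by $n^{\pm3}$ in (a), and $C$ by $C/2$.

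For $p\in X$ and $m\in\mathbb R^n$, define

$$\psi(p)=\min\big\{n^3,\ \inf\{\tau:(z,\tau)\in S,\ \|z-p\|_\infty\le n^{-3}\}\big\},\qquad R_m(p)=\|p-m\|^2+\psi(p).$$

**Choosing a scale.** Let

$$s(t)=\max_m\ \ln\max\big\{1,\ |\{p\in X:R_m(p)\le t\}|\big\}.$$

Projecting $m$ onto the cube does not increase any $R_m(p)$, so the maximum is attained in $[0,1]^n$. The function $s$ is nondecreasing and right-continuous, and takes finitely many values. It vanishes for $t<0$ and never exceeds $H$. Taking $m$ to be the center of the cube and using (b) gives $s(n)\ge\gamma H$.

Put $Q=2\varepsilon^{-2}\ln(8/\gamma)$ and $\omega=\gamma/(16Q)\le\varepsilon^2/2$. Choose $t$ to maximize $s(t)e^{-Qt/n}$, and write $s_0=s(t)$. Comparing with the arguments $n$, $t+\omega n$ and $t-\varepsilon^2n/2$ gives

$$0\le t\le2n,\qquad s_0\ge\gamma e^{-Q}H,\qquad s(t+\omega n)\le\Big(1+\frac\gamma8\Big)s_0,\qquad s\Big(t-\frac{\varepsilon^2n}2\Big)\le\frac\gamma8s_0. \tag{7}$$

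Fix $m\in[0,1]^n$ attaining $s(t)$, and write $R=R_m$. Let $\mathcal B$ and $\mathcal B^+$ be the sets of words with $R\le t$ and $R\le t+\omega n$, respectively.

**Making the words nearly orthogonal.** Say that distinct $p,p'\in\mathcal B^+$ *conflict* if $|\langle p-m,p'-m\rangle|>\varepsilon n$. In that case one of the two centers $m'=m\pm\varepsilon(p-m)$ satisfies

$$R_{m'}(p')\le R(p')-2\varepsilon^2n+\varepsilon^2\|p-m\|^2\le t-\varepsilon^2n/2 .$$

By (7), each $p$ conflicts with at most $2e^{\gamma s_0/8}$ words. So there are at most $2e^{(1+\gamma/4)s_0}$ ordered conflicting pairs.

Sample $\lceil s_0/2\rceil$ coordinates independently and uniformly. Two distinct words agree on all of them with probability at most $e^{-\gamma s_0/2}$. Hence we can fix a sample for which at most $2e^{(1-\gamma/4)s_0}$ words agree on the sample with a word they conflict with. Let $\mathcal A$ consist of these words, together with any word that has $\|p-m\|^2<\gamma n/4$. By the distance assumption there is at most one word of the latter kind.

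The faces $\Phi$ that fix the sampled coordinates partition $\{0,1\}^n$, and there are at most $2^{\lceil s_0/2\rceil}$ of them. Thus

$$\sum_\Phi(|\mathcal A\cap\Phi|+1)\le5e^{(1-\gamma/4)s_0},\qquad\sum_\Phi|\mathcal B\cap\Phi|=e^{s_0}.$$

In one of these faces, Lemma 2.2 applies with $q\ge e^{\gamma s_0/4}/5$. It gives a subface $\Phi_1$ that misses $\mathcal A$ and contains at least $e^\sigma$ words of $\mathcal B$, where $\sigma=\gamma s_0/5$. By construction,

$$\text{no two words of }\mathcal B^+\cap\Phi_1\text{ conflict, and each has }\|p-m\|^2\ge\gamma n/4. \tag{8}$$

**Making many words almost minimize $R$.** Let $J=\lceil32H/(\omega^2\sigma)\rceil$, which is bounded by a constant because of (7). List the words of $X\cap\Phi_1$ by increasing $R$. For $j=0,\dots,J$, let $t_j$ be the value of $R$ at position $\lceil e^{j\sigma/J}\rceil$. These values lie in $[0,t]$, so $t_{j+1}-t_j\le2n/J$ for some $j<J$.

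Apply Lemma 2.2 in $\Phi_1$, avoiding the words with $R<t_j$ and retaining words with $R\le t_{j+1}$. Here $q\ge e^{\sigma/J}/2$. Call the resulting face $\Phi_2$, and put $Z=X\cap\Phi_2$ and $f=R-t_j$. Then $f\ge0$ on $Z$, and at least $e^{\sigma/(2J)}$ words of $Z$ have $f\le2n/J$.

For $p\in Z$ define

$$h(p)=\ln|\{p'\in Z:f(p')\le f(p)\}|,\qquad\text{and put}\qquad \mu=\omega^{-1}\sqrt{H/n}.$$

Choose $p_0\in Z$ to maximize $\sqrt{n\,h(p)}-\mu f(p)$, and set

$$h=h(p_0),\qquad Y=\{p\in Z:f(p)\le f(p_0)\}.$$

Consider a word with the largest value of $f$ not exceeding $2n/J$. By the choice of $J$, it shows that the maximum is at least

$$\sqrt{\frac{n\sigma}{2J}}-\frac{2\mu n}J\ge\sqrt{\frac{n\sigma}{8J}}>0 .$$

Consequently

$$h\ge\frac{\sigma}{8J},\qquad \mu f(p)\le\sqrt{nh}\ \ (p\in Y),\qquad \sqrt{n\,h(p)}\le\mu f(p)+\sqrt{nh}\ \ (p\in Z). \tag{9}$$

Since $h\le H$, the second inequality gives $f\le\omega n$ on $Y$. Thus $Y\subseteq\mathcal B^+\cap\Phi_1$. Also $|Y|=e^h$, and $h$ lies between a constant multiple of $H$ and $\varepsilon n$. Together with (8), this verifies (1).

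**The valid inequalities.** Let $y$ be uniform in $\{-1,1\}^n$. For $p\in Z$, Hoeffding's inequality and (9) give

$$\Pr\big[\langle y,p-m\rangle>2\mu f(p)+4\sqrt{nh}\,\big]\le e^{-2h(p)-2h}.$$

The $k$-th word of $Z$ in order of $f$ has $e^{h(p)}\ge k$, so these probabilities sum to at most $2e^{-2h}$. Set $b(y)=n$ if one of these events occurs, and $b(y)=0$ otherwise. Then $\mathbb E\,b^2\le2n^2e^{-2h}\le e^{-h}$.

Let $\pi(z)$ be the affine function that equals the $\ell_1$-distance from $z$ to the face $\Phi_2$ on $[0,1]^n$. Let

$$\tilde R(z,\tau)=\tau+\sum_i\big((1-2m_i)z_i+m_i^2\big).$$

Then $\tilde R(p,\psi(p))=R(p)$, and $\tilde R(z,\tau)\ge\tau$ for $z\in[0,1]^n$. Define

$$g_y(z,\tau)=2\mu\big(\tilde R(z,\tau)-t_j\big)+n^2\pi(z)+4\sqrt{nh}+b(y)-\langle y,z-m\rangle .$$

Recall that $n^{-1/2}\le\mu\le1/\omega$ and $t_j\le2n$. The function $g_y$ is nonnegative at three kinds of points:

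- at $(p,\tau)$ with $p\in Z$ and $\tau\ge\psi(p)$, by the definition of $b$;
- at $(p,\tau)$ with $p\in X\setminus Z$ and $\tau\ge0$, where it is at least $n^2-4\mu n-n$;
- at $(z,\tau)$ with $z\in[0,1]^n$ and $\tau\ge n^3$, where it is at least $2\mu(n^3-2n)-n$.

The gradient of $g_y$ has $\ell_1$-norm at most $2n^3$. By (a), therefore, $g_y\ge-2$ on $S$, and $g_y+4\ge0$ on

$$K=\operatorname{conv}(S)+[-n^{-3},n^{-3}]^{n+1}.$$

For $p\in Y$ we have $\psi(p)\le3n<n^3$, so $(p,\psi(p))\in K$. The value of $g_y+4$ at this point is $a_p+b(y)-\langle y,p-m\rangle$. By (8) and (9),

$$a_p=2\mu f(p)+4\sqrt{nh}+4\le7\sqrt{nh}-1\le\kappa\sqrt{h/n}\,\|p-m\|^2-1 .$$

The factorization theorem now gives (2), with $r=\operatorname{sxc}(K)+1\le\operatorname{sxc}(\operatorname{conv}S)+2n+3$. By Proposition 2.1, $r\ge e^{\varepsilon h}$. As $h$ is at least a constant multiple of $H$, we have proved the following theorem.

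**Theorem 2.3** *For each $\gamma\in(0,1]$ there are $c,C>0$ with the following property. Let $n\ge2$, and let $X\subseteq\{0,1\}^n$ have relative distance at least $\gamma$ and at least $n^C$ words. If $S\subseteq[0,1]^n\times[0,\infty)$ satisfies (a) and (b), then $\operatorname{sxc}(\operatorname{conv}S)\ge|X|^c$.*

Taking $S=X\times\{0\}$ gives the lower bound below. The upper bound comes from enumerating the words.

**Corollary 2.4** *Every such code satisfies $|X|^c\le\operatorname{sxc}(\operatorname{conv}X)\le|X|$.*

## 3 Results for $M_n^*$

For $i\le n$, put

$$w_i=\ln(u_i/\ell_i),\qquad W=\sum_{i=1}^nw_i,\qquad z_i=\frac{x_i-\ell_i}{u_i-\ell_i},\qquad \bar\ell=\prod_{i=1}^n\ell_i .$$

We identify the vertex with $z=p\in\{0,1\}^n$ with the word $p$. Its product is $\bar\ell e^{\langle w,p\rangle}$.

Some condition on the box is necessary. If all $w_i$ are equal, then $\operatorname{conv}(M_n^*)$ is the convex hull of $n+1$ hypersimplices, and has a disjunctive formulation of size $O(n^2)$. Call the box *$(\beta,\gamma)$-separated* if

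$$|\langle w,p-p'\rangle|\ge2^{-\beta n}W$$

whenever the distinct words $p,p'$ differ in at most $\gamma n$ coordinates.

We reach Theorem 2.3 through a tangent inequality. For $\theta\in\mathbb R$, consider the affine function

$$\Psi(x)=\frac{x_{n+1}}{\bar\ell e^\theta}-1-\big(\langle w,z\rangle-\theta\big).$$

Given $x\in M_n^*$, let $\mathbf p$ be a random word with independent coordinates and mean $z$. Then $x_{n+1}=\bar\ell\,\mathbb E\,e^{\langle w,\mathbf p\rangle}$, and so

$$\Psi(x)=\mathbb E\,\chi\big(\langle w,\mathbf p\rangle-\theta\big)\ge0,\qquad\text{where }\chi(t)=e^t-1-t. \tag{10}$$

Now fix $0<\beta<\alpha\le1$ and $\gamma\in(0,1]$, and let $n$ be large. Suppose that the box is $(\beta,\gamma)$-separated and that $S\subseteq M_n^*$ contains at least $2^{\alpha n}$ vertices. Put

$$k=2^{(\alpha-\beta)n/2},\qquad\delta=2^{-\beta n}W/k.$$

The range $[0,W]$ is covered by at most $2\cdot2^{\alpha n}/k$ intervals of length $\delta$. So we can choose $\theta$ such that at least $k/2$ vertices in $S$ have $\langle w,p\rangle\in[\theta-\delta,\theta]$. These vertices belong to

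$$X=\{p\in\{0,1\}^n:|\langle w,p\rangle-\theta|<k\delta/2\}, \tag{11}$$

which has relative distance at least $\gamma$ because the box is separated.

Map $S$ affinely by $x\mapsto(z,\tau)$, where $\tau=\Psi(x)/\chi(-\delta)$. By (10), $\tau\ge0$ on $S$, and $\tau\le1$ at the vertices just chosen. This gives (b) with $\gamma'=\min\{\gamma,(\alpha-\beta)/3\}$ in place of $\gamma$.

It remains to check (a). The function $\chi$ is convex, vanishes at $0$, and satisfies $\chi(t)\ge\chi(-|t|)$. Hence $\chi(\langle w,p\rangle-\theta)\ge(k/2)\chi(-\delta)$ for every $p\notin X$. If a point of $S$ has $\tau<n^4$, then (10) gives

$$\Pr[\mathbf p\notin X]\le2n^4/k\le n^{-4}.$$

No two words of $X$ differ in just one coordinate. Conditioning on all coordinates but the $i$-th therefore shows that $\Pr[\mathbf p\notin X]\ge\min\{z_i,1-z_i\}$. So $\|z-p\|_\infty\le n^{-4}$ for some $p\in\{0,1\}^n$. Since $\Pr[\mathbf p=p]\ge1-n^{-3}$, this word lies in $X$.

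Theorem 2.3 now applies, with $|X|\ge k/2$. Affine maps do not increase $\operatorname{sxc}$, so we obtain a deterministic criterion.

**Theorem 3.1** *For $0<\beta<\alpha\le1$ and $\gamma\in(0,1]$ there is a $c>0$ such that the following holds for all large $n$. If a box with positive bounds is $(\beta,\gamma)$-separated, then every $S\subseteq M_n^*$ containing at least $2^{\alpha n}$ vertices has $\operatorname{sxc}(\operatorname{conv}S)\ge2^{cn}$.*

Separation is typical. Let the $w_i$ be independent, with densities on $(0,1]$ bounded by $2^{\alpha n/4}$. Take $\beta=\alpha/2$, and take $\gamma>0$ so small that $(2e/\gamma)^\gamma\le2^{\alpha/16}$. At most $(2e/\gamma)^{\gamma n}$ vectors $g\in\{-1,0,1\}^n$ have between $1$ and $\gamma n$ nonzero entries. For each of them, conditioning on all weights except one in its support gives

$$\Pr\big[|\langle w,g\rangle|<n2^{-\beta n}\big]\le2n\,2^{-\alpha n/4}.$$

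Since $W\le n$, the box fails to be $(\beta,\gamma)$-separated with probability at most $2n\,2^{-3\alpha n/16}$. This event does not depend on $S$.

**Theorem 3.2** *For each $\alpha\in(0,1]$ there is a $c>0$ such that the following holds for all large $n$. Let the numbers $\ln(u_i/\ell_i)$, $i\le n$, be independent, with densities on $(0,1]$ bounded by $2^{\alpha n/4}$. With probability at least $1-2^{-\alpha n/8}$,*

$$\operatorname{sxc}(\operatorname{conv}S)\ge2^{cn}$$

*holds simultaneously for all $S\subseteq M_n^*$ that contain at least $2^{\alpha n}$ vertices. In particular, $2^{cn}\le\operatorname{sxc}(\operatorname{conv}M_n^*)\le2^n$.*

The density bound allows each $w_i$ to be uniform on a prescribed subinterval of length $2^{-\alpha n/4}$. Thus the compact formulation for equal ratios does not survive even an exponentially small random perturbation. We have not tried to optimize $c$.

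Inequality (10) also confirms the NP-completeness conjecture of [2], by an easy argument for which we claim no novelty. It is NP-complete to decide whether some subfamily of given integers $u_1,\dots,u_n\ge2$ has a given product $T$ [6, Problem SP14]. Take $\ell_i=1$ and $\theta=\ln T$. Then $T\Psi$ is $x_{n+1}$ plus an affine function of the other variables. Its minimum over $M_n^*$ is $0$ if the answer is yes, and at least $T\chi(-1/(2T))\ge1/(12T)$ otherwise. This gap survives rounding the coefficients to polynomially many bits. The decision problem lies in NP because some vertex is optimal.

## 4 Results for $M_n$

Section 3 makes no assumption about the points of $S$ that are not vertices. Bounds on the product, and the curved faces they create, therefore need no separate treatment.

**Proposition 4.1** *Let $n$, the box and $c$ be as in Theorem 3.1. Choose any bounds $\ell_{n+1}<u_{n+1}$ and any set $\Omega\subseteq\mathbb R^{n+1}$. If $M_n\cap\Omega$ contains at least $2^{\alpha n}$ vertices, then $\operatorname{sxc}(\operatorname{conv}(M_n\cap\Omega))\ge2^{cn}$.*

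Here $\Omega$ may represent linear, nonlinear or integrality constraints. We make no claim when only subexponentially many vertices are feasible.

When each factor must take one of its two endpoint values, a bound on the product causes the same growth even after $x_{n+1}$ is projected out. Keep the notation of Section 3, and let $\mathcal F\subseteq\{0,1\}^n$ be any family with $|\mathcal F|\ge2^{\alpha n}$. Every upper bound on the product that leaves a feasible point reduces $\mathcal F$ to one of the families

$$\mathcal F_p=\{p'\in\mathcal F:\langle w,p'\rangle\le\langle w,p\rangle\},\qquad p\in\mathcal F .$$

Call $p$ *exceptional* if fewer than $\sqrt k$ members $p'$ of $\mathcal F_p$ have $\langle w,p-p'\rangle\le\delta$. An interval of length $\delta$ contains the weights of fewer than $\sqrt k$ exceptional words, as one sees by considering the heaviest of them. So at most a fraction $2/\sqrt k$ of $\mathcal F$ is exceptional.

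For any other $p$, take $\theta=\langle w,p\rangle$ and define $X$ by (11). Map $\mathcal F_p$ affinely by $p'\mapsto(p',\tau)$, where $\tau=(\theta-\langle w,p'\rangle)/\delta\ge0$. Condition (a) holds because $n^4<k/2$. Condition (b) holds with $\min\{\gamma,(\alpha-\beta)/4\}$ in place of $\gamma$. Theorem 2.3 gives our last result.

**Proposition 4.2** *For $0<\beta<\alpha\le1$ and $\gamma\in(0,1]$ there is a $c>0$ such that the following holds for all large $n$. Let the box be $(\beta,\gamma)$-separated, and let $\mathcal F\subseteq\{0,1\}^n$ have at least $2^{\alpha n}$ members. Then $\operatorname{sxc}(\operatorname{conv}\mathcal F_p)\ge2^{cn}$ for all but a fraction $2^{-cn}$ of the words $p\in\mathcal F$.*

## References

[1] K.M. Anstreicher, S. Burer, and K. Park. Convex hull representations for bounded products of variables. *Journal of Global Optimization*, 80:757–778, 2021.

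[2] P. Belotti, A.J. Miller, and M. Namazifar. Valid inequalities and convex hulls for multilinear functions. *Electronic Notes in Discrete Mathematics*, 36:805–812, 2010.

[3] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

[4] J. Feldman, M.J. Wainwright, and D.R. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51:954–972, 2005.

[5] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2):17, 2015.

[6] M.R. Garey and D.S. Johnson. *Computers and Intractability*. W.H. Freeman, 1979.

[7] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

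[8] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[9] N. Kashyap. A decomposition theory for binary linear codes. *IEEE Transactions on Information Theory*, 54:3035–3058, 2008.

[10] P.K. Kothari and A.D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[11] J. Lee, D. Skipper, and E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.

[12] J.R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015.

[13] G.P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10:147–175, 1976.

[14] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.

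[15] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[16] A.D. Rikun. A convex envelope formula for multilinear functions. *Journal of Global Optimization*, 10:425–437, 1997.

[17] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268, 2013.
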